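# QUOTASHOCK: AUDITING ADAPTIVE STRESS TESTS IN BALANCED BATCHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A comparison between adaptive and independent shock timing is informative when both testers expose the system in nearly the same way. The SameShock audit certifies this at total-variation tolerance $\epsilon$, for a mixture of $K$ frozen stressors on $m$ time/activity cells. At fixed confidence, its radius from $n$ nominal paths has order $\sqrt{(m+\log K)/n}$. We reduce this to $\sqrt{(\epsilon m+\log K)/n}$, once $n$ is large enough that the new radius is at most $\epsilon/2$. The method assumes absorbing inactivity. It uses $2n$ pilot episodes and a test batch of at least $n$ episodes, in which the reference episodes are scheduled jointly by quotas. The certificate is valid after selection and also bounds the expected discrepancy of the realized cell frequencies. It competes with every feasible library mixture, with an extra additive loss of the order of the new radius. Lower bounds show that joint scheduling is needed and that the rate is optimal in the following regime. For $K\ge m\ge36$, small $\epsilon$, confidence $0.999$ and known candidate risks, retaining half of a fixed constant failure gain takes $\Theta(m/\epsilon+\epsilon^{-2}\log K)$ episodes if test episodes may be coupled, and $\Theta((m+\log K)/\epsilon^2)$ if they may not.

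## 1 INTRODUCTION

Consider a tester that shocks a warehouse whenever stock runs low. Its shocks may crowd into some weeks and miss others, so a higher failure rate could reflect the calendar and not the controller. An auditor can respond by estimating the frequency of every week and rejecting testers that deviate too far. An experimenter who runs many episodes has a second option: count the shocks already delivered and use a few spare episodes to fill the gaps. We ask how much simulation the second option saves.

SameShock (Anonymous, 2027) takes the first option. It compares testers through the joint law of the scheduled time and the system's activity at that time. Its main theorem certifies a law tolerance and a risk gain for all mixtures of a frozen library at once. Its power guarantee needs order $(m+\log K)/\epsilon^2$ nominal paths to retain a fixed share of the best feasible gain. The term $m/\epsilon^2$ is the price of learning every cell probability.

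Filling gaps is constrained by causality. A tester cannot return to a slot it has passed, and shocking an active episode changes how many inactive episodes are available later. We show that these obstructions depend only on cumulative sums of the quotas, which can be estimated at a rate independent of $m$. A small reserve of episodes can therefore steer the test to any nearly matched law that is consistent with the audit. The auditor needs only *some* law in its confidence region to satisfy the contract, whereas SameShock protects against all of them.

We prove three results, with absorbing inactivity throughout. First, an audit with a balanced batch replaces $m$ by $\epsilon m$ in the radius, at the cost of a pilot sample and an additive loss of the same order (Theorem 2 and Corollary 3). Second, when $K<m$ the original theorem holds with a smaller radius and no other change (Proposition 5). Third, for $K\ge m\ge36$, small tolerance, fixed confidence and gain, and known risks, we determine the optimal budget with and without coupling (Theorem 6). The two budgets differ by a factor of order $\max\{1,\min(m/\log K,1/\epsilon)\}$.

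## 2 RELATED WORK

**Adversarial evaluation and selection.** Timing attacks and adaptive stress tests search for harmful interventions (Lin et al., 2017; Lee et al., 2020). High-confidence policy improvement and Learn then Test certify a choice made from data (Thomas et al., 2015; Angelopoulos et al., 2025). SameShock combines the two and is the closest earlier work. We take from it the contract, the shared-path estimator, the risk intervals and the device of shrinking a comparator toward the reference.

**Distribution constraints.** Optimal stopping with a prescribed law has been studied for known dynamics (Bayraktar & Miller, 2019; Beiglböck et al., 2018). Particle systems with selection approximate related inverse first-passage problems (Mercer, 2026). Our problem has unknown dynamics, a joint constraint on time and activity, and a finite budget.

**Testing and correcting distributions.** Distinguishing distance $\epsilon$ from a large constant multiple of $\epsilon$ to the uniform law needs $\Omega(m/(\epsilon^2\log m))$ samples (Canonne et al., 2022). Better distance estimates alone can thus save at most a logarithm in that task. Hore & Barber (2026) avoid this kind of obstruction by relaxing the distance. We keep the distance and alter the sampler, an idea found in sampling correctors (Canonne et al., 2018), replica–surrogate matching (Hartline et al., 2011; Dughmi et al., 2021) and balanced treatment assignment (Pocock & Simon, 1975). The new ingredient is a causal correction under termination whose error bound permits optimistic selection. Our risk analysis uses a product of two estimation errors, as in doubly robust estimation (Robins et al., 1994).

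## 3 THE INTERVENTION CONTRACT

Fix the controller and the shock. Number the allowed slots $1,\dots,T$, and let $q$ be a law on them. Episodes are independent and identically distributed. Each has a nominal path with activity indicators $A_1\ge\dots\ge A_T$ in $\{0,1\}$. Put $S_t=\mathbb P(A_t=1)$. Let $Y^t$ indicate failure when the shock comes at slot $t$, and $Y^\circ$ failure without a shock. If $A_t=0$, then $Y^t=Y^\circ$.

A causal stressor picks a slot $\tau$ from the history observed so far and from randomness independent of the episode. Its outcome is $Y=Y^\tau$, and its cell $C=(\tau,A_\tau)$ takes one of $m=2T$ values. The reference $h_0$ draws $\tau\sim q$ independently, so $p_0(t,1)=q_tS_t$ and $p_0(t,0)=q_t(1-S_t)$.

Freeze candidates $h_1,\dots,h_K$, where $K\ge1$, with cell laws $p_j$ and risks $R_j$. For a probability vector $w=(w_0,\dots,w_K)$, write $p_w=\sum_jw_jp_j$, $R_w=\sum_jw_jR_j$ and $\Delta_w=R_w-R_0$. The contract requires a cell law within total variation (TV) $\epsilon$ of $p_0$.

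**Audit data.** Given a nominal path, let $Z_j$ be the conditional cell law of $h_j$. It is a probability vector with mean $p_j$ (Anonymous, 2027, Proposition 1). Averaging over $n$ paths gives $\widehat p_j$, and $\widehat p_w=\sum_jw_j\widehat p_j$. Separate rollouts give intervals $[L_j,U_j]$, each missing $R_j$ with probability at most $\delta_e=\delta/[2(K+1)]$. Set
$$b_v=\sum_{j\ge1}v_j\big[(U_j-L_j)+(U_0-L_0)\big].$$

**The earlier certificate.** SameShock uses the radii
$$r_j=\sqrt{\frac{\log(2^m/\delta_e)}{2n}}\quad(j\ge1),\qquad r_0=\sqrt{\frac{\log(2/\delta_e)}{2n}},$$
truncated at one. Its Theorem 2 states that, with probability at least $1-\delta$, every $w$ satisfies
$$\mathrm{TV}(p_w,p_0)\le\mathrm{TV}(\widehat p_w,p_0')+\sum_{j\ge1}w_j(r_j+r_0),\qquad \Delta_w\ge\sum_{j\ge1}w_j(L_j-U_0),\tag{1}$$
where $p_0'=\widehat p_0$. It selects $\widehat w$ to maximize the risk bound while keeping the law bound at most $\epsilon$. Its Corollary 4 gives, for every $v$ with $\mathrm{TV}(p_v,p_0)\le\epsilon$,
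$$\Delta_{\widehat w}\ge\frac{\epsilon}{\epsilon+2e_v}(\Delta_v-b_v),\qquad e_v=\sum_{j\ge1}v_j(r_j+r_0).\tag{2}$$

## 4 AUDITING WITH A BALANCED BATCH

For vectors on the cells, define
$$\|z\|_*=\max_{t,a}\Big|\sum_{u\le t}z(u,a)\Big|,\qquad d_H^2(p,p')=\sum_c\big(\sqrt{p(c)}-\sqrt{p'(c)}\big)^2 .$$
The average effect of a shock is $\mu(t,1)=\mathbb E[Y^t-Y^\circ\mid A_t=1]$. It is set to zero on inactive cells and when $S_t=0$.

### 4.1 STEERING THE INTERVENTION LAW

A *plan* consists of weights $w$ and a target cell law $\pi$. A balanced batch of $M$ episodes executes it in three steps.

1. Each episode independently draws a label from $w$ and a uniform priority. An episode with label $j\ge1$ runs $h_j$. Let $M\widetilde x(c)$ count these library episodes in cell $c$.
2. Episodes with label zero form the *reserve*. Set the quotas $Q(c)=\lfloor M(\pi(c)-\widetilde x(c))_+\rfloor$.
3. Advance the reserve episodes together. At slot $t$, for each $a\in\{0,1\}$, schedule the $Q(t,a)$ waiting episodes of highest priority with $A_t=a$, or all of them if there are fewer. Any episode left after the final quotas is scheduled at slot $T$.

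Only the timing of the reference episodes differs from an ordinary mixture. Every episode receives one scheduled shock, and none is discarded. Each faces a causal stressor whose external randomness includes the other episodes.

Let $\bar P$ be the batch's empirical cell law and $\bar Y$ its failure frequency. By exchangeability, any one episode has cell law $\bar p=\mathbb E\bar P$ and risk $\bar R=\mathbb E\bar Y$.

**Proposition 1 (Steering).** *For every plan and every $0<\lambda\le w_0$,*
$$\mathbb E\,\mathrm{TV}(\bar P,\pi)\le4\|\pi-p_w\|_*+\frac{12}{\sqrt M}+4\lambda\,\mathrm{TV}(\pi,p_0)+\frac{16\,d_H^2(\pi,p_w)+19m/M}{\lambda}.\tag{3}$$
*Moreover, $\bar R=R_w+\langle\mu,\bar p-p_w\rangle$.*

The cellwise error enters only through a squared distance, whose sampling scale is $m/n$. When $\pi$ is within $\epsilon$ of $p_0$, the last two terms balance at order $\sqrt{\epsilon m/n}$.

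### 4.2 SELECTING A CERTIFIED PLAN

Draw an independent pilot of $n$ reference episodes and $n$ sham episodes. A sham episode receives a slot from $q$ but no shock. In each active cell, let $\widehat\mu$ be the reference failure frequency minus the sham failure frequency, counting an empty frequency as zero. Put $\widehat\mu=0$ on inactive cells. Define
$$\ell=\log\frac{12(K+1)}{\delta},\qquad\kappa=\sqrt{\frac{2\ell}{n}},\qquad\chi=\frac{2(m+\ell)}{n},\qquad r=15\kappa+35\sqrt{\epsilon\chi}.$$
For $\epsilon\le1$, the new radius satisfies
$$r\le71\sqrt{(\epsilon m+\ell)/n}.\tag{4}$$
The confidence region $\mathcal C(w)$ consists of the laws $\pi$ with
$$\|\pi-\widehat p_w\|_*\le\kappa,\qquad|\langle\widehat\mu,\pi-\widehat p_w\rangle|\le\kappa,\qquad d_H^2(\pi,\widehat p_w)\le\chi .$$
Let
$$B(\pi)=\mathrm{TV}(\pi,\widehat p_0)+r,\qquad G(w)=\sum_{j\ge1}w_j(L_j-U_0)-3r .$$
QuotaShock selects a solution $(\widehat w,\widehat\pi)$ of
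$$\max_{w,\pi}\ G(w)\quad\text{subject to}\quad\pi\in\mathcal C(w),\quad B(\pi)\le\epsilon,\quad w_0\ge4\sqrt{\chi/\epsilon}.\tag{5}$$
This program is convex because $d_H^2$ is jointly convex. If $2r\le\epsilon$, the plan with $w_0=1$ and $\pi=\widehat p_0$ is feasible.

**Theorem 2 (Validity and power after plan selection).** *Assume the setting of Section 3 and $2r\le\epsilon$. With probability at least $1-\delta$ over the audit and pilot, the following statements hold.*

*(a) For every feasible plan in (5) and every batch size $M\ge n$,*
$$\mathrm{TV}(\bar p,p_0)\le\mathbb E\,\mathrm{TV}(\bar P,p_0)\le B(\pi)\le\epsilon,\qquad\bar R-R_0\ge G(w).$$
*Expectations here are over the batch, with the audit and pilot held fixed.*

*(b) For every library mixture $v$ with $\mathrm{TV}(p_v,p_0)\le\epsilon$,*
$$G(\widehat w)\ge\Big(1-\frac{2r}{\epsilon}\Big)(\Delta_v-b_v)-3r .$$

Suppose $\Delta_v-b_v\ge\epsilon$. Part (b) then loses at most a fraction $5r/\epsilon$ of this quantity. Limiting the loss to a fraction $\gamma$ takes
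$$n=O\Big(\frac{\epsilon m+\ell}{\gamma^2\epsilon^2}\Big),\qquad\text{compared with}\qquad O\Big(\frac{m+\ell}{\gamma^2\epsilon^2}\Big)\ \text{from (2)}.$$
For $m\le1/\epsilon$, the number of cells drops out of the rate. Part (a) also controls the frequencies that the test realizes, which (1) does not address.

The restriction $2r\le\epsilon$ can be removed for the one-episode law.

**Corollary 3 (Every audit size).** *For every $n$, every $M\ge n$ and $0<\epsilon\le1$, a random choice between a balanced batch and the reference has the following property with probability at least $1-\delta$. Its one-episode law satisfies the contract, and for every $v$ with $\mathrm{TV}(p_v,p_0)\le\epsilon$ its gain is at least*
$$\frac{\epsilon}{\epsilon+8r'}\,(\Delta_v-b_v-6r')_+,\qquad r'=O\Big(\sqrt{\frac{\epsilon m+\ell}{n}}+\frac{m+\ell}{n}\Big).$$

Although its episodes are dependent, a single batch concentrates at the usual rate.

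**Proposition 4 (One batch suffices).** *Fix a plan and $x>0$. Each one-sided deviation of $\mathrm{TV}(\bar P,p_0)$ from its mean by more than $x$ has probability at most $e^{-2Mx^2}$. Also, $\mathbb P(|\bar Y-\bar R|>7x)\le4e^{-2Mx^2}$.*

Cells are determined before any shock acts, so a plan can be rehearsed on fresh nominal paths. With probability at least $1-\delta'$, one rehearsal gives
$$\mathrm{TV}(\bar p,p_0)\le\mathrm{TV}(\bar P,p_0)+\sqrt{\log(1/\delta')/(2M)}.$$
Replacing $p_0$ by $\widehat p_0$ on the right costs only the reference radius $r_0$, on its confidence event.

## 5 WHAT CAN BE SAVED WITH AND WITHOUT COUPLING

### 5.1 A SMALLER RADIUS FOR ORDINARY MIXTURES

**Proposition 5.** *The guarantee (1) remains valid when $2^m$ in $r_j$ is replaced by*
$$\Lambda=2\sum_{i=0}^{K-1}\binom{m-1}{i}\le2^m .$$

For $K<m$ we have $\Lambda<2^m$ and $\log\Lambda=O(K\log(em/K))$. The feasible set only grows, so the certified gain is at least the original one on every data set.

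The resource tasks of Anonymous (2027) use $m=48$, $K=4$ and $\delta=0.05$. There $\Lambda=34{,}688$, and the logarithm in $r_j$ falls from $38.57$ to $15.75$. The same candidate radius thus needs about $2.4$ times fewer paths. The empirical distance in (1) can still be of order $\sqrt{m/n}$ for a perfectly matched mixture, and removing that loss is the role of the batch.

### 5.2 OPTIMAL BUDGETS

To isolate the cost of the contract, give the auditor all candidate risks and the reference risk exactly. A procedure with *budget* $n$ observes $n$ independent episodes in full, including their counterfactual outcomes. It then returns any causal stressor, which need not be a library mixture.

The procedure is *frozen* if this stressor sees only its own episode and private coins. It is *coupled* if the stressor may also inspect $n$ fresh independent episodes in full. Laws and risks are conditional on the audit and averaged over these fresh episodes.

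The procedure *succeeds* on an instance if, with probability at least $0.999$, both of the following hold:

- Its cell law is within $\epsilon$ of $p_0$.
- If some library mixture has $p_v=p_0$ and $\Delta_v\ge1/16$, its gain is at least $1/32$.

**Theorem 6 (Minimax budgets).** *There is an absolute constant $\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$ and $K\ge m\ge36$. The least budget that ensures success on all instances with at most $m$ cells and $K$ candidates is*
$$\Theta\Big(\frac{m+\log K}{\epsilon^2}\Big)\ \text{for frozen procedures},\qquad\Theta\Big(\frac m\epsilon+\frac{\log K}{\epsilon^2}\Big)\ \text{for coupled procedures}.$$

SameShock attains the first rate and QuotaShock the second. The budget covers the pilot and the other episodes of the batch, so the saving does not come from uncounted data. At $K=m=\lceil1/\epsilon\rceil$, the order falls from $\epsilon^{-3}$ to $\epsilon^{-2}\log(1/\epsilon)$.

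## 6 DISCUSSION

Theorem 2 improves the rate, but its constants are large. Its condition fails at the budgets used in the SameShock experiments, where Propositions 4 and 5 are the more useful statements. The additive term $3r$ has no counterpart in (2), so the earlier certificate can also be better for very small gains. One may compute both at level $\delta/2$ and deploy the one with the larger certified gain.

The method needs a simulator that can advance the reserve episodes together. It leaves the cost of the risk rollouts unchanged. The lower bounds concern $K\ge m$, a fixed gain and confidence, and a very small $\epsilon_0$. We do not claim optimal dependence on $\delta$ or $\gamma$. We report no experiments.

## 7 CONCLUSION

Under absorbing inactivity, a reserve scheduled by quotas can supply the cellwise accuracy that an audit would otherwise have to learn. This replaces $m$ by $\epsilon m$ in the audit radius. In the regime of Theorem 6, no coupled tester improves on the resulting budget by more than a constant factor, and every frozen tester needs the earlier one.

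## REFERENCES

R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66(10), 2020.

A. N. Angelopoulos, S. Bates, E. J. Candès, M. I. Jordan, and L. Lei. Learn then test: Calibrating predictive algorithms to achieve risk control. *Annals of Applied Statistics*, 19(2), 2025.

Anonymous. SameShock: Auditing adaptive stress tests at matched intervention exposure. Under review, 2027.

E. Bayraktar and C. W. Miller. Distribution-constrained optimal stopping. *Mathematical Finance*, 29(1), 2019.

M. Beiglböck, M. Eder, C. Elgert, and U. Schmock. Geometry of distribution-constrained optimal stopping problems. *Probability Theory and Related Fields*, 172, 2018.

C. L. Canonne, T. Gouleakis, and R. Rubinfeld. Sampling correctors. *SIAM Journal on Computing*, 47(4), 2018.

C. L. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. In *Conference on Learning Theory*, 2022.

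T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, EC-14(3), 1965.

S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *Journal of the ACM*, 68(2), 2021.

J. Hartline, R. Kleinberg, and A. Malekian. Bayesian incentive compatibility via matchings. In *Symposium on Discrete Algorithms*, 2011.

R. Hore and R. F. Barber. Distribution-free certificate of similarity between distributions with blurred total variation distance. arXiv:2602.05862, 2026.

R. Lee et al. Adaptive stress testing: Finding likely failure events with reinforcement learning. *Journal of Artificial Intelligence Research*, 69, 2020.

Y.-C. Lin et al. Tactics of adversarial attack on deep reinforcement learning agents. In *International Joint Conference on Artificial Intelligence*, 2017.

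P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3), 1990.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

J. Mercer. Branching-selection particle systems and inverse first passage problems. arXiv:2606.13487, 2026.

S. J. Pocock and R. Simon. Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. *Biometrics*, 31(1), 1975.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89, 1994.

P. Thomas, G. Theocharous, and M. Ghavamzadeh. High confidence policy improvement. In *International Conference on Machine Learning*, 2015.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A COMPLETE PROOFS OF THE CERTIFICATES

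### A.1 CONCENTRATION OF SIMPLEX AVERAGES

We use three published inequalities.

- **Relative entropy** (Agrawal, 2020, Theorem I.3). The empirical law $\check p$ of $n$ draws from a law $p$ on $k$ categories satisfies $\mathbb E\exp\{\tfrac n2\mathrm{KL}(\check p\|p)\}\le2^{k-1}$.
- **DKW** (Massart, 1990). The uniform error of an empirical distribution function exceeds $x$ with probability at most $2e^{-2nx^2}$.
- **Bounded differences** (McDiarmid, 1989). If replacing one of $n$ independent inputs changes a function by at most $c$, each one-sided deviation from its mean by more than $x$ has probability at most $e^{-2x^2/(nc^2)}$. Hoeffding's inequality is a special case.

**Lemma 7.** *Let $\widehat p$ average $n$ i.i.d. probability vectors on $k$ categories with mean $p$. For $y>0$,*
$$\mathbb P\{d_H^2(\widehat p,p)>2(k-1+y)/n\}\le e^{-y}.$$
*If the categories are the cells, then*
$$\mathbb E\|\widehat p-p\|_*\le n^{-1/2},\qquad\mathbb P\big\{\|\widehat p-p\|_*>n^{-1/2}+\sqrt{y/(2n)}\big\}\le e^{-y}.$$

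*Proof.* Draw one category from each vector, and let $\check p$ be their empirical law. Its conditional mean is $\widehat p$. By Jensen's inequality, Agrawal's bound also holds for $\widehat p$. Markov's inequality and $d_H^2\le\mathrm{KL}$ give the first claim.

Order the cells as $(1,1),\dots,(T,1),(T,0),\dots,(1,0)$. For a difference of two laws, $\|\cdot\|_*$ is the Kolmogorov distance in this order. Integrating DKW gives $\mathbb E\|\check p-p\|_*^2\le(1+\log2)/(2n)\le1/n$. Jensen's inequality gives the mean bound, and bounded differences with $c=1/n$ gives the tail bound. □

### A.2 FILLING THE QUOTAS

**Lemma 8.** *Run step 3 on $J$ episodes with fixed nonnegative integer quotas $Q$. Let $D=\|Q-Jp_0\|_*$. The expected total unfilled quota is at most $4D+8\sqrt J$.*

*Proof.* Let $N_t$ count the waiting episodes that are active on arrival at slot $t$, and let $F_t=\min\{N_t,Q(t,1)\}$. Set $N_0=J$, $F_0=0$, $S_0=1$ and $\beta_t=S_t/S_{t-1}$, with $0/0=0$.

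Scheduling reads only priorities and activities. Given the priorities and the activities before slot $t$, the count $N_t$ is therefore binomial with parameters $N_{t-1}-F_{t-1}$ and $\beta_t$. So $\nu_t=N_t-\beta_t(N_{t-1}-F_{t-1})$ are martingale differences. Since $\mathbb EN_{t-1}\le JS_{t-1}$, we have $\mathbb E\nu_t^2\le J(S_{t-1}-S_t)$. Doob's inequality gives
$$\mathbb E\,\Xi\le2\sqrt J,\qquad\Xi=\max_t\Big|\sum_{u\le t}\nu_u\Big|.$$

Let $t^*$ be the first slot with $N_t<Q(t,1)$, or infinity if there is none. For slots $t\le t^*$, put
$$V_t=N_t-Q(t,1)-JS_t\sum_{u>t}q_u,\qquad\Gamma_t=\sum_{u\le t}\big(\nu_u-Q(u,1)+Jq_uS_u\big),$$
with $V_0=\Gamma_0=0$. All active quotas before $t^*$ are met, so $V_t=\beta_tV_{t-1}+\Gamma_t-\Gamma_{t-1}$. Equivalently,
$$V_t-\Gamma_t=\beta_t(V_{t-1}-\Gamma_{t-1})-(1-\beta_t)\Gamma_{t-1}.$$
Since $|\Gamma_t|\le D+\Xi$, induction yields $|V_t-\Gamma_t|\le D+\Xi$. Expanding $V_t-\Gamma_t$ gives
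$$\Big|N_t+\sum_{u<t}Q(u,1)-J\sum_uq_uS_{\min(u,t)}\Big|\le D+2\Xi\qquad(t\le t^*).\tag{6}$$

*Active quotas.* If $t^*$ is infinite, all are met. Otherwise the number of filled places is $N_{t^*}+\sum_{u<t^*}Q(u,1)$. By (6) and $S_{\min(u,t^*)}\ge S_u$, this is at least $\sum_uQ(u,1)-2D-2\Xi$.

*Inactive quotas.* Let $I_t$ count the episodes that have become inactive by slot $t$ without being scheduled while active. For $t\le t^*$, (6) gives
$$I_t=J-N_t-\sum_{u<t}Q(u,1)\ge J\sum_{u\le t}q_u(1-S_u)-D-2\Xi\ge\sum_{u\le t}Q(u,0)-2D-2\Xi .$$
For $t>t^*$, no active episode is waiting. Hence
$$I_t\ge J-\sum_{u\le t}Q(u,1)\ge\sum_{u\le t}Q(u,0)-2D .$$
If some inactive quota is missed, take the last such slot $t$. All $I_t$ episodes have been scheduled by then, so the total inactive shortfall is $\sum_{u\le t}Q(u,0)-I_t\le2D+2\Xi$.

The two shortfalls sum to at most $4D+4\Xi$. Take expectations. □

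### A.3 PROOF OF PROPOSITION 1

**Law.** Condition on the labels and library episodes, and let $J$ be the reserve size. The deficit of the final count in cell $c$, relative to $M\pi(c)$, is at most one plus its unfilled quota. Total variation is the sum of deficits, so Lemma 8 gives
$$\mathbb E\,\mathrm{TV}(\bar P,\pi)\le\frac mM+\frac4M\mathbb E\|Q-Jp_0\|_*+\frac8{\sqrt M}.\tag{7}$$
Put $\widetilde p=\widetilde x+(J/M)p_0$ and $O=\|(\widetilde x-\pi)_+\|_1$. Up to rounding, $Q/M$ equals $\pi-\widetilde x+(\widetilde x-\pi)_+$. Therefore
$$\frac1M\|Q-Jp_0\|_*\le\|\pi-p_w\|_*+\|\widetilde p-p_w\|_*+O+\frac m{2M}.\tag{8}$$
The vector $\widetilde p$ averages $M$ i.i.d. probability vectors with mean $p_w$. By Lemma 7, the second term has mean at most $M^{-1/2}$.

To bound $O$, let $p'=\widetilde x+w_0p_0$. For $a,b\ge0$,
$$a-b=2\sqrt b(\sqrt a-\sqrt b)+(\sqrt a-\sqrt b)^2\le\lambda b+\tfrac2\lambda(\sqrt a-\sqrt b)^2 .$$
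Apply this in each cell to $\widetilde x-\pi=p'-\pi-w_0p_0$, and use $w_0\ge\lambda$. Summing positive parts gives
$$O\le\lambda\,\mathrm{TV}(\pi,p_0)+\tfrac2\lambda d_H^2(p',\pi).$$
Each $p'(c)$ has mean $p_w(c)$ and variance at most $p_w(c)/M$. Since $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$ for $b>0$, we get $\mathbb Ed_H^2(p',p_w)\le m/M$. Cells with $p_w(c)=0$ contribute nothing. The triangle inequality for $d_H$ now gives
$$\mathbb EO\le\lambda\,\mathrm{TV}(\pi,p_0)+\tfrac4\lambda\big(d_H^2(\pi,p_w)+m/M\big).$$
Substitute this into (8) and (7), and use $\lambda\le1$, to obtain (3).

**Risk.** Condition on the labels, priorities and library episodes. Condition further on each reserve episode's slot and its activities up to that slot. The procedure never reads an episode after scheduling it. The further conditioning event is therefore a product of events on the individual reserve episodes. For an episode scheduled at $t$ while active, its factor is exactly $\{A_t=1\}$. Under this conditioning,
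$$\text{the reserve residuals }Y_i-Y_i^\circ-\mu(C_i)\text{ are independent and centered.}\tag{9}$$
The residual of an inactive episode is zero.

The reserve has expected cell mass $\bar p-p_w+w_0p_0$. Hence
$$\bar R=\sum_{j\ge1}w_jR_j+w_0\mathbb EY^\circ+\langle\mu,\bar p-p_w+w_0p_0\rangle .$$
The identity $R_0=\mathbb EY^\circ+\langle\mu,p_0\rangle$ completes the proof. □

### A.4 CONFIDENCE BOUNDS

With probability at least $1-\delta$, all of the following hold:

1. $p_w\in\mathcal C(w)$ for every $w$.
2. $\mathrm{TV}(\widehat p_0,p_0)\le\kappa$.
3. $\langle(\widehat\mu-\mu)^2,p_0\rangle\le4\chi$.
4. $R_j\in[L_j,U_j]$ for every $j$.

For item 1, joint convexity reduces the claim to the $K+1$ components. As $\ell\ge2$, we have $n^{-1/2}+\sqrt{\ell/(2n)}\le\kappa$. By Lemma 7, the two distance constraints each fail with probability at most $e^{-\ell}$. Given the pilot, $\langle\widehat\mu,Z_j\rangle$ lies in $[-1,1]$. Hoeffding's inequality bounds the failure probability of the linear constraint by $2e^{-\ell}$.

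For item 2, we follow Anonymous (2027). The distance equals $\sum_tq_t|\widehat S_t-S_t|$, where $\widehat S$ is the empirical survival function. DKW bounds the failure probability by $2e^{-4\ell}\le e^{-\ell}$.

For item 3, treat each half of the pilot separately. Record an active episode by its slot and outcome, and pool the inactive episodes. This gives $m+1$ categories. By Lemma 7, the empirical law has $d_H^2$ error at most $\chi$, except with probability $e^{-\ell}$.

In an active cell $c$, write the true and estimated failure probabilities as $\sin^2\varphi$ and $\sin^2\widehat\varphi$. The square roots of its two category masses form the point $\sqrt{p_0(c)}(\sin\varphi,\cos\varphi)$. The empirical point lies on the ray with angle $\widehat\varphi$, also when the cell is empty. The cell therefore contributes at least
$$p_0(c)\sin^2(\varphi-\widehat\varphi)\ge p_0(c)(\sin^2\varphi-\sin^2\widehat\varphi)^2$$
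to $d_H^2$. So each half has error at most $\sqrt\chi$ in $L_2(p_0)$, and the triangle inequality gives item 3.

Items 1–3 fail with total probability at most $(4K+7)e^{-\ell}\le\delta/2$. Item 4 fails with probability at most $\delta/2$. None of the four items depends on $\epsilon$.

### A.5 PROOFS OF THEOREM 2 AND COROLLARY 3

Work on the event of Appendix A.4.

**Law certificate.** Let $(w,\pi)$ be feasible. Both $\pi$ and $p_w$ belong to $\mathcal C(w)$, so
$$\|\pi-p_w\|_*\le2\kappa,\qquad|\langle\widehat\mu,\pi-p_w\rangle|\le2\kappa,\qquad d_H^2(\pi,p_w)\le4\chi .$$
Item 2 gives $\mathrm{TV}(\pi,p_0)\le\epsilon$. For $M\ge n$, we have $M^{-1/2}\le\kappa/2$ and $m/M\le\chi/2$. Proposition 1 with $\lambda=4\sqrt{\chi/\epsilon}$ yields
$$\mathbb E\,\mathrm{TV}(\bar P,\pi)\le14\kappa+4\lambda\epsilon+74\chi/\lambda\le14\kappa+35\sqrt{\epsilon\chi}=r-\kappa.\tag{10}$$
The triangle inequality through $\pi$ and $\widehat p_0$ gives $\mathbb E\,\mathrm{TV}(\bar P,p_0)\le B(\pi)$. Jensen's inequality gives the bound for $\bar p$.

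**Risk certificate.** With $g=\mu-\widehat\mu$, Proposition 1 gives
$$\bar R-R_w=\langle\mu,\bar p-\pi\rangle+\langle\widehat\mu,\pi-p_w\rangle+\langle g,\pi-p_w\rangle .$$
By (10) and $|\mu|\le1$, the first two terms total at most $2(r-\kappa)+2\kappa=2r$ in absolute value.

For the third, note that $|g|\le2$. Item 3 gives $\langle g^2,\pi\rangle\le4\chi+4\epsilon$. Write $z=\sqrt\pi-\sqrt{p_w}$, so that $\pi-p_w=2\sqrt\pi\,z-z^2$ and $\|z\|_2^2\le4\chi$. The condition $2r\le\epsilon$ implies $\chi\le\epsilon$. By Cauchy–Schwarz,
$$|\langle g,\pi-p_w\rangle|\le8\sqrt{\chi(\chi+\epsilon)}+8\chi\le20\sqrt{\epsilon\chi}\le r .$$
Thus $\bar R-R_0\ge\Delta_w-3r$, and item 4 proves (a).

**Power.** Let $\alpha=1-2r/\epsilon$. Form $w$ by giving weight $\alpha$ to $v$ and the rest to the reference, and take $\pi=p_w$. This plan is feasible:

- $\pi\in\mathcal C(w)$ by item 1.
- $w_0\ge2r/\epsilon\ge4\sqrt{\chi/\epsilon}$.
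- $B(\pi)\le\alpha\epsilon+\kappa+r\le\epsilon$.

By item 4, its objective is at least $\alpha(\Delta_v-b_v)-3r$. This proves (b). □

**Corollary 3.** Write $r(x)=15\kappa+35\sqrt{x\chi}$, and let $x^*>0$ solve $4r(x^*)=x^*$. Then $x^*=O(\kappa+\chi)$. Put $\epsilon'=\max\{\epsilon,x^*\}$ and $r'=r(\epsilon')$. Since $r(x)/x$ decreases,
$$4r'\le\epsilon'\le\epsilon+4r',\qquad r'\le r(\epsilon)+x^*/4 .$$
The last inequality gives the stated order of $r'$.

Solve (5) at tolerance $\epsilon'$, noting that the proof of Theorem 2 allows tolerances above one. If the certified gain is positive, run the batch with probability $\epsilon/\epsilon'$. In all other cases use the reference. The contract holds by convexity, and the gain is nonnegative.

With $y=r'/\epsilon'\le1/4$, part (b) bounds the objective below by $(1-2y)(\Delta_v-b_v-6r')$. Finally,
$$\frac\epsilon{\epsilon'}(1-2y)\ge\frac{\epsilon}{\epsilon'(1+4y)}\ge\frac\epsilon{\epsilon+8r'}.\qquad□$$

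### A.6 PROOF OF PROPOSITION 4

Fix the priorities and the integers $\lfloor M\pi(c)\rfloor$. The procedure is then defined for any finite set of episodes. We claim that adding an episode raises exactly one final count by one and leaves the other counts unchanged.

Compare two runs with equal counts and equal remaining quotas, one of which has an extra waiting episode. They act alike at a cell whose activity differs from that of the extra episode. At a cell of the same activity, there are two cases:

- If the smaller run misses its quota, the larger schedules one more episode. The runs then coincide.
- Otherwise both meet the quota. Because priorities are shared, the waiting sets again differ by one extra episode.

An extra episode that remains to the end adds one to a last-slot count. This proves the claim for an added reserve episode.

An added library episode in cell $c$ changes the reserve schedule only if $Q(c)$ was positive and met. In that case the count at $c$ is unchanged, one more reserve episode keeps waiting, and the preceding argument applies. Otherwise only the count at $c$ rises.

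Replacing an episode, together with its label, coins and priority, therefore moves $\bar P$ by at most $1/M$ in TV. Bounded differences proves the first assertion.

For the second, decompose
$$\bar Y=\Big[\frac1M\sum_{\rm library}(Y_i-\mu(C_i))+\frac1M\sum_{\rm reserve}Y_i^\circ+\langle\mu,\bar P\rangle\Big]+\frac1M\sum_{\rm reserve}\big(Y_i-Y_i^\circ-\mu(C_i)\big).$$
The bracket has differences bounded by $5/M$. By (9), the last sum has conditionally independent centered terms, each with range at most two. The bracket deviates from its mean by more than $5x$ with probability at most $2e^{-2Mx^2}$. The last term exceeds $2x$ in absolute value with at most the same probability. □

### A.7 PROOF OF PROPOSITION 5

Consider the $m$ linear forms $f_c(w)=\sum_{j\ge1}w_j(p_j-p_0)(c)$ on $\mathbb R^K$. At most $m$ hyperplanes through the origin divide $\mathbb R^K$ into at most $\Lambda$ open cones (Cover, 1965). Apply this to the nonzero forms.

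Each cone determines a set of cells $E=\{c:f_c>0\}$. For every mixture in the closure of that cone, $\mathrm{TV}(p_w,p_0)=\sum_{c\in E}f_c(w)$. These sets depend on the true laws but not on the data.

For each $j\ge1$, Hoeffding's inequality and a union bound give
$$(p_j-\widehat p_j)(E)\le\sqrt{\log(\Lambda/\delta_e)/(2n)}$$
for all such $E$, except with probability $\delta_e$. Intersect these events with the original reference and risk events. Their total failure probability is at most $\delta$. Evaluating at the set belonging to $w$ gives (1). □

## B PROOF OF THEOREM 6

Throughout, $\delta=10^{-3}$ and $\epsilon\le\epsilon_0=10^{-7}$.

### B.1 UPPER BOUNDS

Known risks allow $b_v=0$. The frozen bound follows from (1) and (2). For the coupled bound, take $M=n$ and choose $n$ so that $r\le\epsilon/8$. Theorem 2 gives gain at least $3/64-3\epsilon/8\ge1/32$. The procedure has budget $3n$, and (4) gives the rate.

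### B.2 A FAMILY WITH SHORT WARNINGS

Let $k=\lfloor m/2\rfloor-2\ge16$, and label the slots $0,\dots,k+1$. Choose parameters as follows:

- For coupled procedures, $\xi=1$ and $\sigma=10^4\epsilon$.
- For frozen procedures, $\sigma=1/128$ and $\xi=10^4\epsilon/\sigma$.

In both cases $\xi\le1$, $\sigma\le1/128$ and $\xi\sigma=10^4\epsilon$. Put $\theta=\sigma/k$ and $\eta=\sigma/2$. Let $q_t=\theta$ for $1\le t\le k$, and $q_0=q_{k+1}=(1-\sigma)/2$.

An instance is indexed by $s\in\{0,1\}^k$. A uniform sign $X$ is visible from slot zero. An independent variable $V\in\{1,\dots,k,\infty\}$ has
$$\mathbb P(V=t)=\theta_t=\theta(1-\xi+\xi s_t).$$
If $V=t$, the episode displays a warning at slot $t$ and is inactive from slot $t+1$ on. If $V=\infty$, it is active through slot $k$, and is active at slot $k+1$ with probability $(1+\eta X)/2$. Failure occurs exactly when $\tau=0$ and $X=1$.

The library has $2k+4\le K$ rules. Each stops at the last slot unless it has stopped earlier.

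- Rule $f$ stops at zero if $X=1$.
- Rule $g$ stops at the warning.
- For $1\le t\le k$ and $a\in\{0,1\}$, rule $h_{t,a}$ stops at $t$ if $A_t=a$.
- One rule always stops at zero, and one always waits.

No risk depends on $s$.

Define $\phi=\mathbb E[A_\tau/S_\tau]-1$, an affine function of the cell law. It vanishes for the reference and for every library rule except $f$ and $g$. Since all $S_t\ge1/3$, the contract implies $|\phi|\le3\epsilon$. Direct calculation gives $\phi(f)=-\sigma/4$ and $\phi(g)=\sum_t\theta_t/S_t$.

**An exactly matched comparator.** Suppose at least half of the bits of $s$ equal one. Then $\phi(g)\ge\sigma/2$. Assign the following weights:

- $1/4$ to $f$, and $\omega=\sigma/(16\phi(g))\le1/8$ to $g$.
- $\theta-\omega\theta_t/S_t$ to $h_{t,1}$, and $\theta$ to $h_{t,0}$.
- $q_0-1/8$ to stopping at zero.

These weights are nonnegative and sum to at most $3/4+2\sigma<1$. Give the remainder to waiting. Every cell before the last slot then matches $p_0$. The equation $\phi=0$ and total mass match the last two cells. The risk is $q_0/2+1/16$, so the gain is $1/16$.

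**A successful tester must stop at warnings.** Let $W=\mathbb E[X\mathbf 1\{\tau=0\}]$. The risk equals $(\mathbb P(\tau=0)+W)/2$. The contract and a gain of $1/32$ therefore force $W\ge1/16-\epsilon$.

Write $\phi=\mathbb E[A_\tau/S_\tau-A_{k+1}/S_{k+1}]$, and condition on the information available at $\tau$. The conditional mean of the integrand is:

- $-\eta X$ if $\tau=0$.
- At most $2$ if $\tau=V$.
- $1/\mathbb P(V\ge t)-(1+\eta X)/\mathbb P(V>t)\le2\eta$ if $\tau=t<V$ with $1\le t\le k$.
- Zero in the remaining cases.

The contract gives $\mathbb P(1\le\tau\le k)\le\sigma+\epsilon$. Hence
$$-3\epsilon\le-\eta(1/16-\epsilon)+2\,\mathbb P(\tau=V)+2\eta(\sigma+\epsilon).$$
Using $\sigma\le1/128$ and $\epsilon\le10^{-4}\sigma$, we obtain
$$\mathbb P(\tau=V)\ge\sigma/100.\tag{11}$$

### B.3 DEPENDENCE ON THE NUMBER OF CELLS

We use Assouad's method (see Tsybakov, 2009). Fix an audit outcome, including its coins. For $1\le t\le k$, write
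$$c_t=\mathbb P(\tau=t=V),\qquad a_t=\mathbb P(\tau=t<V),\qquad d_t=c_t+a_t-\theta S_t .$$
Thus $d_t$ is the discrepancy in cell $(t,1)$, and $c_t\le\theta$. Superscripts $+$ and $-$ denote two instances that differ only in $s_t$, with values one and zero. They have the same $S_t$. We claim that
$$\xi c_t^\pm\le2|d_t^+|+2|d_t^-|+\zeta\xi\theta,\tag{12}$$
where $\zeta=2(n+1)\theta$ in the coupled case and $\zeta=2\theta$ in the frozen case.

*Coupled case.* Here $c_t^-=0$. As a measure, the law of one episode under $+$ is at least $1-2\theta$ times its law under $-$. The event defining $a_t$ depends on $n+1$ fresh episodes and independent coins. So $a_t^+\ge\beta a_t^-$ with $\beta=(1-2\theta)^{n+1}$. Therefore
$$c_t^+\le d_t^++\theta S_t-\beta(d_t^-+\theta S_t)\le|d_t^+|+|d_t^-|+2(n+1)\theta^2 .$$

*Frozen case.* The probabilities $u=\mathbb P(\tau=t\mid V=t)$ and $\rho=\mathbb P(\tau=t\mid V>t)$ are determined by the returned rule and do not depend on $s$. We have
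$$c_t^-\le c_t^+=\theta u,\qquad d_t^+-d_t^-=\xi\theta(u-\rho),\qquad\rho\le2a_t^+\le2(\theta+|d_t^+|).$$
Combining these gives (12).

The two audit laws are within total variation $\zeta'$. In the coupled case, a coupling gives $\zeta'=n\theta$. In the frozen case, the one-episode divergence $\mathrm{KL}(P^-\|P^+)$ is at most $\xi^2\theta+2\xi^2\theta^2\le2\xi^2\theta$, by the chi-squared bound. Pinsker's inequality then gives $\zeta'=\sqrt{n\xi^2\theta}$.

Let $\mathcal E_s$ be the set of audit outcomes that are successful on instance $s$. Let $s'$ be $s$ with bit $t$ flipped. Take the minimum of their two audit laws and restrict it to $\mathcal E_s\cap\mathcal E_{s'}$. This measure has mass at least $1-\zeta'-2\delta$. Integrating (12) against it, and bounding $c_t$ by $\theta$ on the remaining mass, gives
$$\xi\,\mathbb E_sc_t\le2\mathbb E_s\big[|d_t|\mathbf 1_{\mathcal E_s}\big]+2\mathbb E_{s'}\big[|d_t|\mathbf 1_{\mathcal E_{s'}}\big]+\xi\theta(\zeta+\zeta'+2\delta).$$

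Sum over $t$ and average over uniform $s$. On $\mathcal E_s$, we have $\sum_t|d_t|\le2\epsilon$. At least half of the instances have the comparator, and (11) holds on their success events. Thus
$$\frac{(1-\delta)\,\xi\sigma}{200}\le8\epsilon+\xi\sigma(\zeta+\zeta'+2\delta).$$
Dividing by $\xi\sigma=10^4\epsilon$ yields $\zeta+\zeta'\ge0.002$.

In the coupled case, this reads $(3n+2)\theta\ge0.002$, so $n=\Omega(m/\epsilon)$ for $n\ge1$. In the frozen case, $\zeta=1/(64k)<0.001$. Hence $n\xi^2\theta\ge10^{-6}$, and $n=\Omega(m/\epsilon^2)$. Budget zero is excluded by the argument below.

### B.4 DEPENDENCE ON THE LIBRARY SIZE

It suffices to treat coupled procedures, which include frozen ones. Use two slots, $0$ and $1$, with equal reference weights. Independent uniform signs $X,X_1,\dots,X_K$ are visible at slot zero, where every episode is active. Failure again means $\tau=0$ and $X=1$. Candidate $j$ stops at zero with probability $(2+X+X_j)/4$. Its risk is $3/8$, and $R_0=1/4$.

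Now put $\eta=200\epsilon$. The conditional probability of being active at slot one is
$$\frac{1+\eta X}2\ \text{ under }P_0,\qquad\frac{1+\eta X-\eta X_j}2\ \text{ under }P_j .$$
Under $P_j$, candidate $j$ matches the reference law exactly, because $\mathbb E[(2+X+X_j)(X-X_j)]=0$. Success therefore forces $W\ge1/16-\epsilon$, as in Appendix B.2. Under $P_0$, we have $\phi=-\eta W$ and $|\phi|\le2\epsilon$, so success forces $W\le0.01$.

Condition $W$ on all $2n$ inspected episodes. The result is a statistic with values in $[-1/2,1/2]$. It is the same function under every instance, since the signs have the same law. Allowing for the failure probability $\delta$, its mean under each $P_j$ exceeds its mean under $P_0$ by at least $0.05$. Consequently
$$\mathrm{TV}\Big(\frac1K\sum_jP_j^{\otimes2n},\,P_0^{\otimes2n}\Big)\ge0.05,$$
and the corresponding chi-squared divergence is at least $0.01$.

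The one-episode likelihood ratios are
$$\frac{dP_j}{dP_0}=1-\frac{\eta X_j(2A_1-1)}{1+\eta X(2A_1-1)}.$$
Under $P_0$, the product of two distinct ratios has mean one, and the square of a ratio has mean $(1-\eta^2)^{-1}$. The divergence therefore equals $\big((1-\eta^2)^{-2n}-1\big)/K$. It follows that $(1-\eta^2)^{-2n}\ge1+K/100$, so $n=\Omega(\epsilon^{-2}\log K)$.

Taking the larger of this bound and the corresponding bound from Appendix B.3 completes the proof. □
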